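# Widening the Network Only Postpones the Impact of Label Conflicts on FedAvg

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks trained by federated averaging (FedAvg) are known to stay close to a linear model in every round, which suggests that width removes the harm done by heterogeneous data. These guarantees assume a full-rank neural tangent kernel (NTK), so they exclude two clients that label the same input differently. We show that this assumption cannot be dropped, and we determine how long the guarantees survive without it. For two-layer networks of width $n$ with smooth leaky activations, one conflicting label makes the linearization error grow at the exact order $t/n$ in the round $t$. After order $n$ rounds with step size $\eta$, the NTK has norm of order $1/\eta$ and the test error exceeds a positive power of $1/\eta$, however small the conflict. Centralized gradient descent on the same data has test error bounded independently of $\eta$. We also solve a ReLU example for all time. With local gradient descent, its NTK settles at $1/\eta$. With local gradient flow, its expected test error diverges at every fixed width while its training loss converges to the minimum.

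## 1. Introduction

In FedAvg, clients take several gradient descent (GD) steps on their own data and a server averages the resulting models (McMahan et al., 2017). When the clients' data differ, their models move apart between aggregations, and the average can behave differently from a centrally trained model.

Jian and Liu (2025) proposed width as a remedy. For networks of width $n$, they bound the model divergence, the distance from initialization, the change of the NTK and the linearization error by $O(n^{-1/2})$, uniformly over rounds. After neglecting terms of second order in the step size, they conclude that infinitely wide FedAvg generalizes like centralized GD.

Their analysis assumes that the NTK of the pooled data has full rank. This fails whenever an input occurs twice. In centralized learning the failure is harmless, because repeated inputs can be merged and their labels averaged. In federated learning, shared inputs with different labels are a basic form of heterogeneity: two users continue the same phrase differently, or rate the same item differently. Does width still protect FedAvg in this case?

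We show that it does so only for a number of rounds proportional to the width. Conflicting clients never stop pulling apart. Their updates cancel to first order, but the remainder steadily enlarges the weights. Our contributions are:

- **A sharp horizon.** For two-layer networks with a label conflict, the linearization error is $O(t/n)$, and this order is attained. The kernel description holds for $t=o(n)$ and fails at $t\asymp n$. For any architecture with a linear readout, we also show that the iterates leave every ball on which the model is nearly linear and nondegenerate.
- **A width-independent separation from centralized learning.** After order $n$ rounds, the squared test error of FedAvg is at least of order $\eta^{-\beta}$ for some $\beta>0$. This level does not depend on the width, the number $\tau\ge2$ of local steps, or the size of the conflict.
- **Exact long-run laws.** In a ReLU example, the NTK follows an explicit differential equation uniformly in time and approaches $1/\eta$. Under local gradient flow it grows like $\sqrt{2vt/n}$ forever, where $v$ is the variance of the clients' labels.

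## 2. Related Work

**Data Heterogeneity.** For convex objectives, local steps shift the fixed point of FedAvg (Pathak and Wainwright, 2020; Charles and Konečný, 2021; Wang, 2026). Lower bounds on its convergence rate are given by Glasgow et al. (2022) and Patel et al. (2026). In strongly convex problems the shift vanishes with the step size (Mangold et al., 2024). The error studied here comes from motion along a set of parameters with nearly equal training outputs, and its lower bound increases as the step size decreases.

**Overparameterized FL.** Building on NTK theory (Jacot et al., 2018; Lee et al., 2019), Huang et al. (2021) and Song et al. (2023) prove that FedAvg reaches zero training loss on wide networks. Like Jian and Liu (2025), they need one model that fits all clients. Su et al. (2021) allow conflicting labels but keep the kernel fixed. Our description of one linear round follows theirs.

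**Implicit Drift.** Label noise moves SGD along a manifold of minimizers toward flatter points (Blanc et al., 2020; Li et al., 2022), and local steps on IID data accelerate this motion (Gu et al., 2023).

The closest work is Lim et al. (2025). Using a second-order expansion of one round, related to that of Nichol et al. (2018), they find that non-IID FedAvg favors dispersed client gradients and argue that this leads to sharper minima. The direction of the drift is therefore due to them. We control it over order $n$ rounds from random initialization, and for all time in an example, and we derive lower bounds on test error.

Khandelwal et al. (2026) observe that the sharpness of FedAvg settles at a level proportional to $1/\eta$ and nearly independent of $\tau$, without obtaining a closed form. Theorem 3 gives one in a solvable model. Its mechanism involves no instability, and we do not claim that it explains their experiments.

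## 3. Notations and Problem Formulation

There are $M$ clients with datasets $\mathcal D_i$ and weights $p_i=|\mathcal D_i|/\sum_{i'}|\mathcal D_{i'}|$. Let $x_1,\dots,x_N\in\mathbb R^d$ be the *distinct* training inputs. Let $D_i$ be the diagonal matrix of their relative frequencies in $\mathcal D_i$. Let $y_i\in\mathbb R^N$ list client $i$'s mean label at each input, with zeros at inputs it does not hold.

For a scalar model $f(x,\theta)$, write $f(\theta)=(f(x_m,\theta))_{m\le N}$. Up to a constant, the squared loss of client $i$ is
$$\Phi_i(\theta)=\tfrac12(f(\theta)-y_i)^\top D_i(f(\theta)-y_i).$$
Let $J(\theta)$ have columns $\nabla_\theta f(x_m,\theta)$, and let $\Theta=J^\top J$. FedAvg sets $\theta_i^{t,0}=\theta^t$ and, for $0\le r<\tau$,
$$s_i^{t,r}=\eta D_i\big(y_i-f(\theta_i^{t,r})\big),\qquad \theta_i^{t,r+1}=\theta_i^{t,r}+J(\theta_i^{t,r})s_i^{t,r},\qquad \theta^{t+1}=\sum_ip_i\theta_i^{t,\tau}.$$
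We write $f^t=f(\theta^t)$ and $\Theta^t=\Theta(\theta^t)$. A round is summarized by
$$S_t=\sum_ip_i\sum_rs_i^{t,r},\qquad \Gamma_t=\sum_ip_i\sum_{r'<r}s_i^{t,r}(s_i^{t,r'})^\top. \tag{1}$$

Unless stated otherwise, the model is
$$f(x,\theta)=\frac1{\sqrt n}\sum_{j=1}^na_j\sigma(w_j^\top x),\qquad \theta=(a,W).\tag{2}$$
Both layers are trained, starting from independent uniform signs $a_j^0$ and Gaussian vectors $w_j^0\sim\mathcal N(0,I_d)$. Dividing $\theta$ by $\sqrt n$ and $\eta$ by $n$ gives the scaling of Jian and Liu. A parameter distance $O(1)$ here thus corresponds to their $O(n^{-1/2})$.

Let $f_t^{\rm lin}(x)$ be the prediction after $t$ rounds of FedAvg on the first-order expansion of (2) at $\theta^0$. Let $\theta_{\rm cen}^{t'}$ be the $t'$-th GD iterate on $\sum_ip_i\Phi_i$, with the same initialization and step size.

Norms are Euclidean or operator norms, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. *Structural* constants $c_*,C_*$ depend only on $\sigma$, the training inputs and the $D_i$. Other constants, including those in $O(\cdot)$, may also depend on the labels, the $p_i$, $\eta$, $\tau$, the test input and the failure probability. No constant depends on $n$, $t$ or $j$. Constants may change from line to line.

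## 4. Convergence Analysis

In this section we determine how long FedAvg remains in the kernel regime.

**Assumption 1 (Conflict).** Two clients hold a common input and have different mean labels at it.

**Assumption 2.** The distinct inputs $x_1,\dots,x_N$ are linearly independent. They and all test inputs have norm at most one.

**Assumption 3.** The activation is $C^3$, the derivatives $\sigma''$ and $\sigma'''$ are bounded, and $\gamma\le\sigma'\le1$ for some $\gamma>0$.

Linear independence holds for generic inputs when $N\le d$. Assumption 3 covers smoothed leaky ReLUs such as $\gamma z+(1-\gamma)\log(1+e^z)$.

**Theorem 1.** *Under Assumptions 1 to 3 there are structural constants $\eta_1,c_0,\beta>0$ with the following property. Fix $0<\eta\le\eta_1$, $\tau\ge2$, $\delta>0$ and a test input $x$, and let*
$$T=\min\{t:\|\Theta^t\|\ge c_0/\eta\}.$$
*There are $c,C>0$ such that, for all sufficiently large $n$, with probability at least $1-\delta$,*
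$$cn\le T\le Cn,\qquad \|a^T\|^2/n\ge\eta^{-\beta},\tag{3}$$
*and for every $t\le T$,*
$$\sum_ip_i\|\theta_i^{t,\tau}-\theta^{t+1}\|\le C,\tag{4}$$
$$\|\Theta^t-\Theta^0\|+|f(x,\theta^t)-f_t^{\rm lin}(x)|\le \frac{Ct}{n},\tag{5}$$
$$\frac{ct}{\sqrt n}-C\le\|a^t-a^0\|\le\|\theta^t-\theta^0\|\le\frac{Ct}{\sqrt n}+C.\tag{6}$$

Appendix B contains the full proof.

**Proof Sketch.**

[**Step 1**] One round moves each neuron by a term of size $n^{-1/2}\|S_t\|$ and a term of size $n^{-1}\|\Gamma_t\|$. At the fixed point of the linear dynamics, $S_t$ vanishes. Under a conflict, $\Gamma_t$ does not.

[**Step 2**] We study a reference process that keeps only the second term. It multiplies every output weight by at least $1+c/n$ per round.

[**Step 3**] Apart from the signs of its output weights, the reference process does not depend on $a^0$. The leading nonlinear corrections to the outputs are odd in these signs, so they exhibit square-root cancellation.

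[**Step 4**] This cancellation keeps FedAvg within distance $O(1)$ of the reference process while both travel a distance of order $\sqrt n$.

**Remark 1 (Small model divergence accumulates).** In the scaling of Jian and Liu, (4) is their $O(n^{-1/2})$ bound on model divergence. It remains true throughout. Their lazy-training bound, by (6), lasts for order $\sqrt n$ rounds and no longer.

**Remark 2 (Near-duplicates).** Theorem 1 persists if the input of each example is moved by at most $n^{-3/2}$, with $\Theta$ and $f^{\rm lin}$ computed from the original inputs (see the note after Lemma 2). In high enough dimension, the perturbed data can have a full-rank NTK. This is consistent with earlier theorems, whose width thresholds depend on the data.

The failure of lazy training is not specific to two layers. Let $\Theta_W$ denote the contribution of the parameters $W$ to $\Theta$.

**Proposition 1.** *Let Assumption 1 hold, and fix $0<\lambda\le\Lambda$ and $R>0$. For every sufficiently small $\eta$ and every $\tau\ge2$, there are $\varepsilon,c,C>0$ such that the following holds for any $C^1$ model $f(a,W)$ that is linear in $a$, and any $L>0$. Suppose that*
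$$\|f^0\|\le R,\qquad\lambda I\preceq\Theta_W^0\preceq\Theta^0\preceq\Lambda I,$$
*and that $\|J(\theta)-J(\theta^0)\|\le\varepsilon$ whenever $\|\theta-\theta^0\|\le L+C$. Then*
$$\|a^t\|^2\ge\|a^0\|^2+ct-C$$
*until FedAvg leaves the ball of radius $L$ around $\theta^0$. It leaves within $C(1+L\|a^0\|+L^2)$ rounds.*

**Remark 3 (Deep networks).** After rescaling, the Jacobian estimate used by Jian and Liu (their Lemma 1, from Lee et al., 2019) supplies the hypothesis on $J$ for every fixed $L$ at large width. Hence their time-uniform lazy-training bound does not extend to conflicting labels at any depth for which $\Theta_W^0$ is nondegenerate on the distinct inputs.

## 5. Generalization Performance

The training outputs stay bounded while the weights grow. Predictions at new inputs are not constrained in this way. Let $E=\operatorname{span}(x_1,\dots,x_N)$.

**Theorem 2.** *In the setting of Theorem 1, each of the following holds with probability at least $1-2\delta$ for all sufficiently large $n$.*

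*(a) If $x\ne0$ is orthogonal to $E$, then for any given $t\in[C\sqrt n,cn]$,*
$$\frac{ct}{n}\le|f(x,\theta^t)-f_t^{\rm lin}(x)|\le \frac{Ct}{n}.$$

*(b) If $x$ has distance $\kappa>0$ from $E$, then for any given test label $y$,*
$$(f(x,\theta^T)-y)^2\ge(\delta\gamma\kappa)^2\,\eta^{-\beta}.$$

*(c) Centralized GD satisfies $\sup_{t'\ge0}|f(x,\theta_{\rm cen}^{t'})|\le C_{\rm cen}$, where $C_{\rm cen}$ does not depend on $\eta$, $\tau$ or $n$.*

The proof is in Appendix C.

**Remark 4 (Width changes only the timing).** By (b) and (c), the gap between FedAvg and centralized GD at matched iterations is at least $\delta\gamma\kappa\,\eta^{-\beta/2}-C_{\rm cen}$ in round $T\asymp n$. This bound does not decay with $n$, and it grows as $\eta\to0$. The matrix $\Gamma_t$ responsible for it is of second order in $\eta\tau$, the order neglected in Theorem 3 of Jian and Liu.

**Remark 5 (The cause is the partition).** If every client holds a copy of the pooled data, conflicts included, FedAvg coincides with centralized GD and (c) applies. The damage also need not appear in the training loss. If all $D_i$ are equal, the proof shows that $f^t$ is within $O(q^t+1/n)$ of the pooled optimum for all $t\le T$, for some $q<1$.

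## 6. An Exactly Solvable Example

Theorem 1 stops at round $T$. We now follow an example for all time.

Take (2) with $\sigma(z)=\max(z,0)$ and $d\ge2$, and initialize *all* weights as independent uniform signs. Every training input is the basis vector $\mathbf e_1$, and the test input is $\mathbf e_2$. The NTK $\Theta^t$ is a scalar. Put
$$\bar y=\sum_ip_iy_i,\qquad v=\sum_ip_i(y_i-\bar y)^2,$$
and assume $v>0$.

**Theorem 3.**

*(a) Local GD. Fix $0<\eta\le1/2$, $\tau\ge2$ and $\delta>0$. Let $K$ solve*
$$K'=2v\eta^2K\sum_{0\le r'<r<\tau}(1-\eta K)^{r+r'},\qquad K(0)=\Theta^0.\tag{7}$$
*There are $C>0$ and $q<1$ such that, for all sufficiently large $n$, with probability at least $1-\delta$, the function $K$ increases to $1/\eta$ and*
$$|\Theta^t-K(t/n)|\le C/n,\qquad |f^t-\bar y|\le C(q^t+1/n)\qquad\text{for all }t\ge0.$$

*(b) Local gradient flow. Let the clients run gradient flow for any fixed time $h>0$ per round. For every $n$, with probability at least $1-2(3/4)^n$,*
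$$f^t\to\bar y\quad\text{and}\quad\Theta^t\sim\sqrt{2vt/n}\qquad\text{as }t\to\infty.$$

*(c) Test error. In both cases, for every $t$ and every label $y$,*
$$\mathbb E\big[(f(\mathbf e_2,\theta^t)-y)^2\,\big|\,(a_j^0,w_{j1}^0)_{j\le n}\big]\ge\Theta^t/8.$$

The proof is in Appendix D. It also shows that centralized training stays bounded in this example.

**Remark 6 (The damage is permanent).** For $\tau=2$, equation (7) is the logistic equation $K'=2v\eta^2K(1-\eta K)$. For every $\tau\ge2$, the width and the conflict set the speed but not the limit of $K$. The expected squared test error has limit inferior at least $1/(8\eta)-C/n$. Under local gradient flow, the idealization analyzed by Jian and Liu, it tends to infinity.

## 7. Conclusion and Future Directions

Time-uniform guarantees for wide FedAvg depend on the existence of a model that fits all clients. With one label conflict, the linear description of a two-layer network holds for $o(n)$ rounds. After order $n$ rounds, FedAvg has a test error that width does not reduce and that centralized training does not incur.

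Our quantitative results concern two-layer networks with sign-initialized output weights, full-batch gradients and no weight decay. For general data we have not determined the best exponent $\beta$ or the behavior after round $T$. For deep networks we prove only that lazy training fails. Extending the $t/n$ law to that case remains open.

## Appendix A. Essential Lemmas

### A.1 One linear round

A linear model with kernel $\Theta\succ0$ and current output $f$ has local coefficients satisfying $\hat s_i^r=\eta D_i(y_i-f-\Theta\sum_{r'<r}\hat s_i^{r'})$. With $G_i=D_i^{1/2}\Theta D_i^{1/2}$, the solution is
$$\hat s_i^r(\Theta,f)=\eta D_i^{1/2}(I-\eta G_i)^rD_i^{1/2}(y_i-f).$$
Define
$$P_i=\eta D_i^{1/2}\sum_{r<\tau}(I-\eta G_i)^rD_i^{1/2},\qquad P=\sum_ip_iP_i,\qquad f^\circ(\Theta)=P^{-1}\sum_ip_iP_iy_i.$$
Then $\sum_ip_i\sum_r\hat s_i^r=P(f^\circ-f)$. With the coefficients evaluated at $f=f^\circ(\Theta)$, put
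$$\Gamma^\circ(\Theta)=\sum_ip_i\sum_{r'<r}\hat s_i^r(\hat s_i^{r'})^\top,\qquad \xi(\Theta)=\sum_ip_i\Big\|\sum_r\hat s_i^r\Big\|^2.$$

**Lemma 1.** *Let $0<\lambda\le\Lambda$. There are $c_0\in(0,1/4]$ and $c_*,C_*>0$, depending only on $\lambda$, $\Lambda$ and the $D_i$, such that the following hold whenever $\tau\ge2$, $\Theta\succ0$ and $\eta\|\Theta\|\le4c_0$.*

*(i) $P\succ0$ and $0\preceq I-\Theta^{1/2}P\Theta^{1/2}\prec I$.*

*(ii) Under Assumption 1, $\xi>0$.*

*(iii) $\|\Gamma^\circ\|\le C_*\xi$, and $\langle\Gamma^\circ,H\rangle\ge c_*\xi$ for every symmetric $H$ with $\lambda I\preceq H\preceq\Lambda I$.*

*Proof.* Since $0\preceq\eta G_i\preceq I$, we have $P_i\succeq\eta D_i$. Also $\sum_ip_iD_i\succ0$, and
$$\Theta^{1/2}P_i\Theta^{1/2}=I-(I-\eta\Theta^{1/2}D_i\Theta^{1/2})^\tau\preceq I.$$
This proves (i).

If $\xi=0$, then $P_i(y_i-f^\circ)=0$, and hence $D_i(y_i-f^\circ)=0$, for all $i$. This contradicts Assumption 1 and proves (ii).

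For (iii), it suffices to treat one client, whose index we drop. Let $\mu$ be the smallest positive entry of any $D_i$, and let $\hat S=\sum_r\hat s^r$. Write $\hat s^r=D^{1/2}u^r$, where $u^r=(I-\eta G)^ru^0$ lies in the range of $D$. On that range, $\sqrt\mu\|u\|\le\|D^{1/2}u\|\le\|u\|$.

In an eigenbasis of $G$ we have $u_k^r=b_k^ru_k^0$ with $b_k\in[1-4c_0,1]$. Each coordinate keeps its sign, so $\sum_r\|u^r\|\le\sqrt N\|\sum_ru^r\|$. Thus $\sum_r\|\hat s^r\|\le\sqrt{N/\mu}\,\|\hat S\|$, which gives the upper bound.

For the lower bound, let $\tau_1=\lceil4\Lambda/(\lambda\mu)\rceil$ and require $4c_0\tau_1\le1/2$.

If $\tau\ge\tau_1$, then $m_k=\sum_rb_k^r\ge\tau_1/2$, and so $\sum_rb_k^{2r}\le m_k\le2m_k^2/\tau_1$. Hence $\sum_r\|\hat s^r\|^2\le2\|\hat S\|^2/(\mu\tau_1)$, and
$$2\sum_{r'<r}(\hat s^r)^\top H\hat s^{r'}=\hat S^\top H\hat S-\sum_r(\hat s^r)^\top H\hat s^r\ge\tfrac\lambda2\|\hat S\|^2.$$

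If $2\le\tau<\tau_1$, then $\|\hat s^r-\hat s^0\|\le4c_0\tau_1\mu^{-1/2}\|\hat s^0\|$. For small enough $c_0$, every term $(\hat s^r)^\top H\hat s^{r'}$ is at least $\lambda\|\hat s^0\|^2/2$, and $\|\hat S\|\le2\tau_1\|\hat s^0\|$. The sum has at least one term, so the bound follows. ∎

### A.2 One nonlinear round

Write $\vartheta=(a,w)$ for a neuron, let $x_0=x$ be the test input, and put $\varphi_k(\vartheta)=a\sigma(w^\top x_k)$ for $0\le k\le N$. Define
$$U(\vartheta)=[\nabla\varphi_1,\dots,\nabla\varphi_N],\qquad V(\vartheta;\Gamma)=\sum_{l,m=1}^N\Gamma_{lm}\nabla^2\varphi_l\nabla\varphi_m,$$
$$\Omega_{klm}(\theta)=\frac1{\sqrt n}\sum_j\big(\nabla\varphi_k^\top\nabla^2\varphi_l\nabla\varphi_m\big)(\vartheta_j),\qquad \omega(\theta)=1+\max_{0\le k,l,m\le N}|\Omega_{klm}(\theta)|.$$
The $\Omega_{klm}$ make up the third-order kernel of the neural tangent hierarchy (Huang and Yau, 2020). We extend the entrywise notation $f_k$ and $\Theta_{kl}$ to the index $0$.

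When $a$ is bounded, Assumption 3 gives
$$\nabla\varphi_k=O(1+\|w\|),\qquad\nabla^2\varphi_k=O(1),\qquad\nabla^3\varphi_k=O(1).\tag{8}$$

**Lemma 2.** *Let $1\le\rho_j\le\sqrt n$ satisfy $n^{-1}\sum_j\rho_j^3=O(1)$. Suppose that $a_j=O(1)$, $\|w_j\|=O(\rho_j)$ and $f(\theta)=O(1)$. Then $\omega=O(\sqrt n)$. One round from $\theta$ to $\theta^+$, with $S$ and $\Gamma$ as in (1), satisfies*
$$\vartheta_j^+-\vartheta_j=n^{-1/2}U(\vartheta_j)S+n^{-1}V(\vartheta_j;\Gamma)+O(\rho_j^2n^{-3/2}),\tag{9}$$
$$s_i^r=\hat s_i^r(\Theta,f)+O(\omega/n),\tag{10}$$
$$f_k^+=f_k+\sum_{m=1}^N\Theta_{km}S_m+O(\omega/n),\qquad\Theta_{kl}^+=\Theta_{kl}+O(\omega/n).\tag{11}$$

*Proof.* The bound on $\omega$ follows from (8).

Consider any displacement $\Delta$ whose components $\Delta_j$ have the form of the right side of (9), with bounded $S$ and $\Gamma$. Then $\Delta_j=n^{-1/2}U(\vartheta_j)S+O(\rho_j/n)$, and $\|\Delta_j\|=O(\rho_j/\sqrt n)=O(1)$. Taylor's theorem and (8) give
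$$f_k(\theta+\Delta)=f_k+\sum_m\Theta_{km}S_m+\frac1n\sum_{l,m}\Big(\Gamma_{lm}\Omega_{klm}+\tfrac12S_lS_m\Omega_{lkm}\Big)+O\Big(n^{-2}\sum_j\rho_j^3\Big),$$
$$\Theta_{kl}(\theta+\Delta)=\Theta_{kl}+\frac1n\sum_m(\Omega_{klm}+\Omega_{lkm})S_m+O\Big(n^{-2}\sum_j\rho_j^3\Big).$$
Thus every such displacement satisfies (11).

Now fix a client and induct on $r$. If its earlier coefficients are bounded, its $j$-th neuron has moved by
$$n^{-1/2}U(\vartheta_j)\sum_{r'<r}s_i^{r'}+O(\rho_j/n).$$
Expand $\nabla\varphi_l$ around $\vartheta_j$ in each of these steps, with remainder $O(\rho_j^2/n)$. This shows that the displacement has the form (9), with $S$ and $\Gamma$ replaced by this client's partial sums. By the previous paragraph,
$$s_i^r=\eta D_i\Big(y_i-f-\Theta\sum_{r'<r}s_i^{r'}\Big)+O(\omega/n).$$
As $\tau$ is fixed, this gives (10) and the boundedness of $s_i^r$, closing the induction.

Averaging the final displacements gives (9), because its main terms are linear in $(S,\Gamma)$. Then (11) follows. ∎

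*Note for Remark 2.* Moving an input by at most $n^{-3/2}$ changes its output by $O(1/n)$ and $\nabla\varphi(\vartheta_j)$ by $O(\rho_jn^{-3/2})$. Each local step of neuron $j$ then changes by $O(\rho_jn^{-3/2})$, which (9) absorbs. So Lemma 2 still holds, and Appendix B uses the FedAvg dynamics only through this lemma and its proof.

### A.3 Anti-concentration

**Lemma 3.** *Let $b,u\in\mathbb R^n$, $y\in\mathbb R$, $\kappa>0$ and $\zeta\sim\mathcal N(0,I_n)$. Under Assumption 3,*
$$\Pr\Big(\Big|n^{-1/2}\sum_jb_j\sigma(u_j+\kappa\zeta_j)-y\Big|<\delta\gamma\kappa\|b\|/\sqrt n\Big)\le\delta.$$

*Proof.* Assume $b\ne0$ and condition on the part of $\zeta$ orthogonal to $b$. The derivative of the normalized sum in the direction $b/\|b\|$ is at least $\gamma\kappa\|b\|/\sqrt n$. The event therefore confines a standard Gaussian to an interval of length at most $2\delta$. Its probability is at most $2\delta/\sqrt{2\pi}$. ∎

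## Appendix B. Proofs of Theorem 1 and Proposition 1

### B.1 Setup

Define the $N\times N$ matrix
$$H(w)_{lm}=\sigma'(w^\top x_l)\sigma'(w^\top x_m)\,x_l^\top x_m.$$
Then $\lambda I\preceq H(w)\preceq NI$, where $\lambda$ is $\gamma^2$ times the smallest eigenvalue of the input Gram matrix. Moreover,
$$\Theta\succeq\Theta_W=\frac1n\sum_ja_j^2H(w_j)\succeq\frac{\lambda\|a\|^2}{n}I.\tag{12}$$
Take $c_0$ from Lemma 1 with $\Lambda=N$, and let
$$\mathcal K=\{\Theta:\tfrac\lambda2I\preceq\Theta\preceq(4c_0/\eta)I\}.$$
On this compact convex set, $P$, $f^\circ$ and $\Gamma^\circ$ are bounded and Lipschitz. By Lemma 1 and compactness, $c\le\xi\le C$ there. Likewise, $I-\Theta P$ contracts the norm $\|g\|_\Theta=\|\Theta^{-1/2}g\|$ by a uniform factor $q_0<1$.

Let $\rho_j=1+\|w_j^0\|$. For any fixed $\ell>0$, with probability tending to one,
$$\max_j\rho_j\le C\sqrt{\log n},\qquad\frac1n\sum_j\rho_j^2\le C_*,\qquad\frac1n\sum_je^{\ell\rho_j}\le C.\tag{13}$$
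We work on this event, with $\ell$ specified in B.4. On it, $\|\Theta^0\|\le C_*$. Choose $\eta_1$ so that this implies $\|\Theta^0\|\le c_0/(2\eta)$.

### B.2 The reference process

Set $\bar\theta^0=\theta^0$ and $\bar\Theta^t=\Theta(\bar\theta^t)$, and define
$$\bar\vartheta_j^{t+1}=\bar\vartheta_j^t+n^{-1}V\big(\bar\vartheta_j^t;\Gamma^\circ(\bar\Theta^t)\big)$$
until $\bar T=\min\{t:\|\bar\Theta^t\|\ge2c_0/\eta\}$. With $z_l=w^\top x_l$, the two components of $V$ are
$$V_a=a\langle\Gamma,H(w)\rangle,\qquad V_w=\sum_{l,m}\Gamma_{lm}\big[\sigma'(z_l)\sigma(z_m)+a^2\sigma''(z_l)\sigma'(z_m)x_l^\top x_m\big]x_l.\tag{14}$$
The first is odd in $a$, while the second and the kernel are even. Hence $\bar a_j^t=a_j^0\alpha_j^t$, where $\alpha_j^t$, $\bar w_j^t$ and $\bar T$ are functions of $W^0$ alone.

Write $\xi_t=\xi(\bar\Theta^t)$ and $\Xi_t=n^{-1}\sum_{u<t}\xi_u$. Lemma 1 gives
$$1+c_*\xi_t/n\le\alpha_j^{t+1}/\alpha_j^t\le1+C_*\xi_t/n.$$
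Inductively $\alpha_j^t\ge1$, so (12) gives $\bar\Theta^t\succeq\lambda I$, and $\bar\Theta^t\in\mathcal K$ for $t<\bar T$. By (14), for large $n$ the quantity $1+\|\bar w_j^t\|+(\alpha_j^t)^2$ grows by a factor at most $1+C_*\xi_t/n$ per round. Thus, for $t\le\bar T$,
$$e^{c_*\Xi_t}\le(\alpha_j^t)^2\le e^{C_*\Xi_t},\qquad\|\bar w_j^t\|\le2\rho_je^{C_*\Xi_t}.\tag{15}$$
With (12) and (13), this gives
$$\lambda e^{c_*\Xi_t}\le\|\bar\Theta^t\|\le C_*e^{C_*\Xi_t}.\tag{16}$$

Since $\Xi_t\ge ct/n$, the left inequality in (16) yields $\bar T\le Bn$ and $\Xi_{\bar T}\le C$, where $B$ is a constant. Consequently $\bar a_j^t=O(1)$ and $\bar w_j^t=O(\rho_j)$, and neuron $j$ moves by $O(\rho_j/n)$ per round. None of these constants depends on $\ell$.

The kernel moves by $O(1/n)$ per round, so
$$\lambda I\preceq\bar\Theta^t\preceq(3c_0/\eta)I\qquad(t\le\bar T).\tag{17}$$

### B.3 Cancellation of signs

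Fix $k,l,m$ and let $\chi=\nabla\varphi_k^\top\nabla^2\varphi_l\nabla\varphi_m$. The orthogonal map $(a,w)\mapsto(-a,w)$ changes the sign of each $\varphi_k$, so it changes the sign of $\chi$. Therefore
$$\Omega_{klm}(\bar\theta^t)=n^{-1/2}\sum_ja_j^0\,\chi(\alpha_j^t,\bar w_j^t).$$
Given $W^0$, this is a sum of independent signs with fixed coefficients.

By (8), both $\chi$ and $\nabla\chi$ are $O(\rho_j^2)$ along the path of neuron $j$. Its value of $\chi$ thus changes by $O(\rho_j^3/n)$ per round. Second moments and (13) give
$$\mathbb E\big[|\Omega_{klm}(\bar\theta^0)|\,\big|\,W^0\big]\le C,\qquad\mathbb E\big[|\Omega_{klm}(\bar\theta^{t+1})-\Omega_{klm}(\bar\theta^t)|\,\big|\,W^0\big]\le C/n.$$
Also $\mathbb E[\|f^0\|^2\mid W^0]\le C_*$. Summing over at most $Bn$ rounds and applying Markov's inequality, we obtain
$$\|f^0\|+\max_{t\le\bar T}\omega(\bar\theta^t)\le C\tag{18}$$
with conditional probability at least $1-\delta/2$. The rest of the proof is deterministic.

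### B.4 FedAvg follows the reference process

We compare the two processes neuron by neuron, as in propagation-of-chaos arguments (Sznitman, 1991). Put
$$\epsilon_j^t=\|\vartheta_j^t-\bar\vartheta_j^t\|,\qquad\omega_t=\max_{u\le t}\omega(\theta^u),\qquad g_t=f^t-f^\circ(\Theta^t).$$
Using (18), fix a constant
$$R\ge1+\max_{\mathcal K}\|f^\circ\|+\sqrt{8c_0/(\eta\lambda)}\,\|g_0\|.$$
We prove by induction that, for $t\le\bar T$,
$$\max_j\epsilon_j^t\le1,\qquad\Theta^t\in\mathcal K,\qquad\|f^t\|\le R.\tag{19}$$
This holds at $t=0$. Assume it through round $t<\bar T$, so that Lemma 2 applies in those rounds.

**1) Outputs.** For $u<t$, equations (10) and (11) give
$$g_{u+1}=\big(I-\Theta^uP(\Theta^u)\big)g_u+O(\omega_u/n).\tag{20}$$
The norms $\|\cdot\|_{\Theta^u}$ and $\|\cdot\|_{\Theta^{u+1}}$ differ by a factor $1+O(n^{-1/2})$. With $q=(1+q_0)/2$ and $n$ large, it follows that for $u\le t$,
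$$\|g_u\|_{\Theta^u}\le q^u\|g_0\|_{\Theta^0}+C\omega_u/n.\tag{21}$$
By (10),
$$\|S_u\|+\|\Gamma_u-\Gamma^\circ(\Theta^u)\|\le C(q^u+\omega_u/n).\tag{22}$$

**2) Neurons.** By (8), the field $V(\cdot\,;\Gamma^\circ(\bar\Theta^u))$ is $C_1\rho_j$-Lipschitz within distance one of $\bar\vartheta_j^u$. The constant $C_1$ does not depend on $\ell$, so we may set $\ell=2C_1B+1$. Define
$$b_u=n^{-1/2}q^u+n^{-3/2}\omega_u+n^{-1}\|\Theta^u-\bar\Theta^u\|,\qquad\mathcal E_u=\sum_{u'<u}b_{u'}.$$
Subtracting the reference update from (9) and using (22), we get
$$\epsilon_j^{u+1}\le(1+C_1\rho_j/n)\epsilon_j^u+C\rho_j^2b_u.$$
Hence
$$\epsilon_j^u\le C\rho_j^2e^{C_1B\rho_j}\mathcal E_u\qquad(u\le t+1).\tag{23}$$

**3) Closing the induction.** For $u\le t$, equations (8), (13), (18) and (23) give
$$\|\Theta^u-\bar\Theta^u\|\le\frac Cn\sum_j\rho_j\epsilon_j^u\le C\mathcal E_u,\qquad\omega(\theta^u)\le C+\frac C{\sqrt n}\sum_j\rho_j^2\epsilon_j^u\le C+C\sqrt n\,\mathcal E_u.\tag{24}$$
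As $\mathcal E_u$ is nondecreasing, the last bound also holds for $\omega_u$. Thus
$$\mathcal E_{u+1}\le(1+C/n)\mathcal E_u+n^{-1/2}q^u+Cn^{-3/2}.$$
Since $t<Bn$, Grönwall's inequality yields $\mathcal E_{t+1}\le Cn^{-1/2}$.

By (13) and (23), $\max_j\epsilon_j^{t+1}\le n^{-1/2+o(1)}\le1$. Then (24) holds at $t+1$, and (17) gives $\Theta^{t+1}\in\mathcal K$. Finally, (21) now holds at $t+1$ and gives $\|f^{t+1}\|\le R$ for large $n$. This proves (19).

The same estimates show that, for all $t\le\bar T$,
$$\omega_t\le C,\qquad\|\theta^t-\bar\theta^t\|\le C,\qquad\|\Theta^t-\bar\Theta^t\|\le Cn^{-1/2},\qquad\|g_t\|+\|S_t\|\le C(q^t+1/n).\tag{25}$$
If all $D_i$ are equal, then $f^\circ=\sum_ip_iy_i$, and (25) gives the last claim of Remark 5.

### B.5 Proof of (3)–(6)

By (25), $T\le\bar T\le Bn$. By (11) and (25), every entry $\Theta_{kl}$ changes by $O(1/n)$ per round. This proves the kernel bound in (5). Since $\|\Theta^0\|\le c_0/(2\eta)$, it also proves $T\ge cn$.

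At round $T$ we have $\|\bar\Theta^T\|\ge c_0/(2\eta)$. Equations (15) and (16) give
$$(\alpha_j^T)^2\ge\big(c_0/(2C_*\eta)\big)^{c_*/C_*}.$$
With $\beta=c_*/(2C_*)$ and $\eta_1$ small enough, the right side is at least $2\eta^{-\beta}$. Together with (25), this proves (3).

Each local displacement of neuron $j$ is $O(\rho_j/\sqrt n)$, which gives (4). Next, $\alpha_j^t-1\ge ct/n$ and $\|\bar\vartheta_j^t-\vartheta_j^0\|\le C\rho_jt/n$. With (25), these give (6).

It remains to compare predictions. Let $P_0=P(\Theta^0)$. The linearized model satisfies
$$g_{t+1}^{\rm lin}=(I-\Theta^0P_0)g_t^{\rm lin},\qquad g_0^{\rm lin}=g_0,\qquad S_t^{\rm lin}=-P_0g_t^{\rm lin}.$$
Note that $(t/n)(q^t+1/n)=O(1/n)$ for $t\le Bn$. We may therefore replace $\Theta^u$ by $\Theta^0$ in (20) at a cost of $O(1/n)$. By contraction, $g_t=g_t^{\rm lin}+O(1/n)$.

The same replacement in (10) and (11) gives $S_t=S_t^{\rm lin}+O(1/n)$ and
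$$f(x,\theta^{t+1})-f(x,\theta^t)=\sum_m\Theta_{0m}^0(S_t^{\rm lin})_m+O(1/n).$$
The sum on the right equals $f_{t+1}^{\rm lin}(x)-f_t^{\rm lin}(x)$. Summing over rounds completes (5). ∎

### B.6 Proof of Proposition 1

Take $\eta\Lambda\le4c_0$, with $c_0$ from Lemma 1, and evaluate $P$, $f^\circ$ and $\Gamma^\circ$ at $\Theta^0$. By compactness, all constants below are uniform over the allowed $\Theta^0$. They do not depend on $\varepsilon\le1$ or on $L$.

Suppose that $\theta^t$ lies in the ball of radius $L$, and that $g_t=f^t-f^\circ$ satisfies $\|g_t\|_{\Theta^0}\le\|g_0\|_{\Theta^0}+1$. By induction over local steps, the local models stay within distance $C$ of $\theta^t$, and $s_i^{t,r}=\hat s_i^r(\Theta^0,f^t)+O(\varepsilon)$. Hence
$$g_{t+1}=(I-\Theta^0P)g_t+O(\varepsilon).$$
For small $\varepsilon$, contraction preserves the assumed bound on $g_t$. Until the exit time we thus have, for some $q<1$,
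$$\|S_t\|+\|\Gamma_t-\Gamma^\circ\|\le C(q^t+\varepsilon).$$

Since the model is linear in $a$,
$$\langle a^t,a^{t+1}-a^t\rangle=\sum_ip_i\sum_r\big\langle f(a^t,W_i^{t,r}),s_i^{t,r}\big\rangle.$$
Moreover, $f(a^t,W_i^{t,r})=f^t+\Theta_W^0\sum_{r'<r}s_i^{t,r'}+O(\varepsilon)$. Using Lemma 1 with $H=\Theta_W^0$, we conclude that
$$\|a^{t+1}\|^2-\|a^t\|^2\ge2\langle f^t,S_t\rangle+2\langle\Gamma_t,\Theta_W^0\rangle-C\varepsilon\ge2c-C(q^t+\varepsilon).$$
Choose $\varepsilon\le c/C$ and sum over rounds. The bound on the exit time follows because $\|a^t\|\le\|a^0\|+L$ inside the ball. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal F$ be the σ-field generated by $a^0$ and the projections of the $w_j^0$ onto $E$. All updates of $w_j$ lie in $E$. The output weights, the projections of the $w_j^t$ onto $E$, and $T$ are $\mathcal F$-measurable. The same holds for the parameters of the linearized model.

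If $x$ has distance $\kappa$ from $E$, then $(w_j^t)^\top x=u_j^t+\kappa\zeta_j$. Here $u_j^t$ is $\mathcal F$-measurable, and $\zeta\sim\mathcal N(0,I_n)$ is independent of $\mathcal F$. In (a) and (b) we apply Lemma 3 conditionally on $\mathcal F$ and take a union bound with the event of Theorem 1.

**(a)** For $x\perp E$ we have exactly
$$f(x,\theta^t)-f_t^{\rm lin}(x)=n^{-1/2}\sum_j(a_j^t-a_j^{{\rm lin},t})\,\sigma(\kappa\zeta_j).$$
Since $\sum_t\|S_t^{\rm lin}\|\le C$, we have $\|a^{{\rm lin},t}-a^0\|\le C$. By (6), $\|a^t-a^{{\rm lin},t}\|\ge ct/\sqrt n$ for $C\sqrt n\le t\le cn$. Lemma 3 gives the lower bound, and (5) gives the upper bound.

**(b)** Apply Lemma 3 with $b=a^T$ and use (3).

**(c)** This is the usual lazy-training argument (Lee et al., 2019). Up to a constant, the pooled loss is $\frac12\|u\|^2$, where
$$D=\sum_ip_iD_i\succ0,\qquad u=D^{1/2}\Big(f-D^{-1}\sum_ip_iD_iy_i\Big).$$
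With probability at least $1-\delta$, the initial outputs and their gradients at $x_0,\dots,x_N$ are bounded independently of $\eta$, $\tau$ and $n$, and $\eta\|\Theta^0\|\le1$.

On a ball of fixed radius $L$ around $\theta^0$, each output has a block-diagonal Hessian of norm at most $C_*(1+L)/\sqrt n$. Put $\mu=\lambda\,\lambda_{\min}(D)$. By (12), for large $n$ each GD step in this ball multiplies $\|u\|$ by at most $1-\eta\mu/2$ and has length at most $C_*\eta\|u\|$.

The total path length is therefore at most $2C_*\|u^0\|/\mu$. Taking $L$ larger than this, the iterates never leave the ball. Hence $|f(x,\theta_{\rm cen}^{t'})|\le|f(x,\theta^0)|+C_*L$ for all $t'$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Reduction to two variables

Let $z_j=w_{j1}$. Neurons with $z_j^0=-1$ never move. The others form two groups, with $a_j=z_j$ and $a_j=-z_j$ respectively.

A local step with coefficient $s$ multiplies $(a_j,z_j)$ by $1+s/\sqrt n$ in the first group and by $1-s/\sqrt n$ in the second. As long as these factors are positive, local steps and averaging preserve both groups. Let $\Theta_\pm=\frac2n\sum z_j^2$, summed over the respective group. Then
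$$\Theta=\Theta_++\Theta_-,\qquad f=\tfrac{\sqrt n}2(\Theta_+-\Theta_-).$$
Multiplying the two groups by $\mu+\nu$ and $\mu-\nu$ gives
$$f^+=(\mu^2+\nu^2)f+\sqrt n\,\mu\nu\,\Theta,\qquad\Theta^+=(\mu^2+\nu^2)\Theta+4\mu\nu f/\sqrt n.\tag{26}$$
A single step has $\mu=1$ and $\nu=s/\sqrt n$. In that case (26) is the two-variable recursion of Lewkowycz et al. (2020).

### D.2 Proof of (a)

For large $n$, with probability at least $1-\delta$, we have $\Theta^0\in[1/2,3/2]$ and $|f^0-\bar y|\le R$ for a constant $R$. Consider a round that starts in the region
$$|f-\bar y|\le R+1,\qquad\tfrac14\le\Theta\le\tfrac3{2\eta}.\tag{27}$$
There $|1-\eta\Theta|^\tau\le q$ for some $q<1$. By (26),
$$s_i^r=\eta(1-\eta\Theta)^r(y_i-f)+O(1/n),$$
so all factors are positive for large $n$.

The whole round has $\mu\pm\nu=\sum_ip_i\prod_r(1\pm s_i^r/\sqrt n)$. Thus
$$\mu=1+\Gamma/n+O(n^{-2}),\qquad\nu=n^{-1/2}\big(S+O(1/n)\big),$$
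where
$$\Theta S=\big(1-(1-\eta\Theta)^\tau\big)(\bar y-f)+O(1/n),$$
$$\Gamma=\eta^2\big(v+(f-\bar y)^2\big)\sum_{r'<r}(1-\eta\Theta)^{r+r'}+O(1/n).$$
Let $F(K)$ be the right side of (7). Substitution in (26) yields
$$f^+-\bar y=(1-\eta\Theta)^\tau(f-\bar y)+O(1/n),\qquad\Theta^+=\Theta+\frac{F(\Theta)}n+O\Big(\frac{|f-\bar y|}n+\frac1{n^2}\Big).$$
While (27) holds, we therefore have $|f^t-\bar y|\le Rq^t+C/n$. The error $\epsilon_t=|\Theta^t-K(t/n)|$ satisfies
$$\epsilon_{t+1}\le|1+F'(\tilde K_t)/n|\,\epsilon_t+C(q^t/n+n^{-2}),\tag{28}$$
for some $\tilde K_t$ between $\Theta^t$ and $K(t/n)$.

The polynomial $F$ is positive on $(0,1/\eta)$, with $F(1/\eta)=0$ and $F'(1/\eta)=-2v\eta^2$. Hence $K$ increases to $1/\eta$. Choose $b>0$ such that $F'\le-v\eta^2$ within distance $2b$ of $1/\eta$. Choose an integer $B$ such that $K(B)\ge1/\eta-b$ for every $K(0)\in[1/2,3/2]$.

For $t\le Bn$, Grönwall's inequality applied to (28) gives $\epsilon_t\le C/n$. Afterwards, as long as $\epsilon_t\le b$, the factor in (28) is at most $1-v\eta^2/n$, so $\epsilon_t=O(1/n)$ persists. For large $n$ these bounds imply both $\epsilon_t\le b$ and (27) in the next round. By induction they hold for all $t$.

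### D.3 Proof of (b)

Both groups are nonempty with probability at least $1-2(3/4)^n$. On this event, write $\Theta_\pm=\frac Q2e^{\pm2\psi}$ with $Q>0$, so that
$$\Theta=Q\cosh2\psi,\qquad f=\tfrac{\sqrt n}2Q\sinh2\psi.$$
Local gradient flow multiplies the two groups by reciprocal positive factors. It therefore conserves $Q$, and
$$\dot\psi=n^{-1/2}(y_i-f),\qquad\dot f=\Theta(y_i-f).\tag{29}$$
Let $\psi_i$ be client $i$'s value after time $h$. Averaging gives exactly
$$Q^+=Q\sum_{i,i'}p_ip_{i'}\cosh(\psi_i-\psi_{i'}),\qquad\psi^+=\frac12\log\frac{\sum_ip_ie^{\psi_i}}{\sum_ip_ie^{-\psi_i}}.\tag{30}$$
So $Q^t$ is nondecreasing, and $\psi^+$ lies between the smallest and largest $\psi_i$. Each $\psi_i$ lies between $\psi$ and the equilibrium $\frac12\operatorname{arsinh}(2y_i/(\sqrt nQ))$. Hence $\psi^t$ is bounded.

Suppose that $Q^t$ were bounded. By strict comparison for the scalar equation (29), $y_i\ne y_{i'}$ implies $\psi_i\ne\psi_{i'}$. Compactness would then bound $Q^+/Q$ below by a constant larger than one, a contradiction. Thus $Q^t\to\infty$.

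Now fix $n$ and let $t\to\infty$. Since $\Theta\ge Q$ and $f=O(Q)$, equation (29) shows that client $i$ ends the round with output $y_i+O(Qe^{-hQ})$. Therefore
$$\psi_i=\frac{y_i+o(1)}{\sqrt n\,Q}.$$
Substituting in (30),
$$\frac{Q^+}Q=1+\frac{v+o(1)}{nQ^2},\qquad\psi^+=\frac{\bar y+o(1)}{\sqrt n\,Q}.$$
The first relation gives $(Q^{t+1})^2-(Q^t)^2\to2v/n$. Together, the two give $f^t\to\bar y$ and $\Theta^t/Q^t\to1$. This proves (b).

### D.4 Proof of (c)

The signs $w_{j2}$ never change and do not influence training. We have
$$f(\mathbf e_2,\theta^t)=n^{-1/2}\sum_ja_j^t\,\mathbf 1\{w_{j2}^0=1\},$$
whose conditional variance is $\|a^t\|^2/(4n)$. The active neurons alone contribute $\Theta^t/2$ to $\|a^t\|^2/n$, which proves (c). ∎

Finally, centralized training is the case of one client with label $\bar y$. Gradient flow then conserves $Q$ and keeps $\psi$ bounded, so the weights are bounded at every width. For GD on the event in D.2, the single-step form of (26) shows inductively that the residual shrinks by a factor at most $1-\eta/4$ per step and that $\Theta=\Theta^0+O(1/n)$. Hence $\sum|s|\le4R$, and the weights and the test prediction move by $O(1)$, uniformly in $\eta$ and in time.
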